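# A Cube-Root Law for Hard Latency Constrained Resource Scheduling over Memoryless Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under burst traffic, a frame occupies many time slots and is worthless unless all of it meets its deadline. We determine how well the resulting hard-latency constrained effective throughput (HLC-ET) can be approximated in polynomial time. The downlink serves at most $N$ users per slot, deadlines are at most $D$ slots, and arrivals are independent Bernoulli processes. The fading is i.i.d. over time and arbitrary across users. We propose a scheduler, allowed to serve queued frames out of order, that comes within a factor $\tilde O(ND^{1/3})$ of the optimal causal policy whenever the optimum is at least inverse polynomial. If its rates are increased by a factor $1+\beta$, $0<\beta\le1$, the factor becomes $O(N/\beta)$. It needs no prior statistics, and its time and sample complexity are polynomial in the number of users, $D$, the largest frame size and, when a margin is used, $1/\beta$. Conversely, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time scheduler or learning algorithm guarantees $D^{1/3-\gamma}$ for any $\gamma>0$, even with one antenna. The hard instances have fading that is correlated across users. The exponent of $1/\beta$, and for general physical layers that of $N$, are also optimal.

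## I. INTRODUCTION

### A. Background

Extended reality (XR) traffic consists of large frames with hard deadlines. Zhang, Liu and Wang [1] modeled such traffic on a multi-user MIMO (MU-MIMO) downlink with random arrivals. Their objective, the HLC-ET, credits the size of a frame only when the whole frame is delivered in time. They proposed a reinforcement learning (RL) algorithm for this objective and proved that it converges to KKT points.

A KKT point carries no guarantee relative to the best scheduler. This raises a basic question: what fraction of the optimal HLC-ET can an efficient algorithm guarantee?

The obstacle is the all-or-nothing reward, since one lost slot may waste all the other slots given to a frame. We show that fading limits this effect. A frame that waits for $m$ favorable slots already faces fluctuations of order $\sqrt m$, so it can tolerate collisions in a fraction $1/\sqrt m$ of them. On the other hand, only $O(ND/m)$ frames per deadline window can use more than $m$ slots. The two effects balance at $m=D^{2/3}$, which suggests the factor $ND^{1/3}$. We prove that this factor is correct up to lower-order terms.

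### B. Related Works

*1) Non-RL methods:* Hou and Kumar [2] and Tsanikidis and Ghaderi [3] gave guarantees for deadline traffic over fading channels in which one successful transmission delivers a packet. Singh and Kumar [4] decomposed deadline scheduling into single-packet problems under average constraints, in the spirit of Whittle [5]. Yu, Xu and Tong [6] studied index policies for multi-slot jobs. Recent XR schedulers [7], [8] account for frame completion, but their allocation rules are heuristic.

Emek et al. [9] modeled multi-part frames as online set packing, where each frame needs a prescribed set of slots. Offline set packing on $D$ elements has approximation threshold $D^{1/2}$ [10]. Our hardness proof adapts the standard reduction for that problem.

Our algorithm uses several established ideas. Solving a linear program (LP) over single-job policies and then sampling jobs is standard in stochastic packing and contention resolution [11], [12]. Resource augmentation is from [13], and the optimal online policy is the benchmark in [14]. In our setting, however, all frames react to the same fading process, and each must survive contention in up to $D$ slots.

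*2) RL methods:* The algorithms in [1] and [15] optimize parameterized policies and converge to KKT points. Exact control of general restless bandits is PSPACE-hard [16], which does not settle how well the present problem can be approximated. We know of no earlier tight approximation bound for the HLC-ET under fading.

### C. Contributions

The following results hold for the model of Section II.

- **A scheduler with a global guarantee:** We propose a decoupled rounding (DR) algorithm, which serves frames out of order. Its ratio to the optimal causal policy is $O(ND^{1/3}\Lambda^2)$, where $\Lambda$ is logarithmic in the instance size and the inverse of the optimum. With a rate margin $\beta\in(0,1]$, the ratio is $256N/\beta$ (Theorem 1).
- **Learning without a channel model:** If the optimum is at least inverse polynomial, polynomially many observed slots suffice for the same guarantees, up to constants. The complexity does not depend on the number of channel states (Theorem 2).
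- **Matching hardness:** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponents of $D$ and $1/\beta$ cannot be improved for any fixed number of antennas when fading may be correlated across users. This holds already for the first-come-first-served (FCFS) model of [1]. For a conflict-graph physical layer, the exponent of $N$ is optimal as well (Theorem 3).

Section II gives the model and Section III the relaxation and decoupling framework. Section IV describes the algorithm, Section V analyzes it, and Section VI proves hardness. Section VII concludes.

## II. SYSTEM MODEL

### A. Downlink Multi-user Transmission

A base station (BS) serves $K$ users. In each slot $t$ it observes the channel and selects a feasible rate vector.

**Assumption 1** *(Channel).*

1. The channel is i.i.d. over slots and independent of the traffic. Its law is otherwise arbitrary.
2. At most $N\le K$ users receive a positive rate in a slot.
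3. User $k$ receives an integer number $c_k(t)$ of bits when served alone, and at most $c_k(t)$ bits otherwise.

This covers linear precoding with at most $N$ scheduled users, including regularized zero-forcing (RZF) as used in [1].

### B. Traffic and Queue Dynamic Model

A *fragment* is a nonempty proper part of a frame sent in one slot.

**Assumption 2** *(Traffic).*

1. At the start of each slot, user $k$ receives at most one frame, independently over users and slots. A frame of size $s\in\{1,\dots,S\}$ arrives with probability $a_\tau$, where $\tau=(k,s)$ is its *type*.
2. A frame arriving in slot $t$ must be delivered in its *window* $t,\dots,t+D_k-1$, where $D_k\le D$.
3. The bits sent to one user in one slot consist of whole frames and at most two fragments. Frames may be served in any order.

FCFS service satisfies the last condition, with or without early discarding.

Let $h_t=(\min\{c_k(t),S\})_{k\le K}$, and let $\pi$ be the law of this vector and $\mathcal H$ its support. We write $h[k]$ for the $k$-th coordinate of $h\in\mathcal H$.

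### C. Hard-Latency Constrained Effective Throughput

A frame of size $s$ earns $s$ if it is completely delivered within its window, and zero otherwise. The HLC-ET is the expected reward per slot. Let $J^*$ be the supremum of its long-run upper limit over all causal policies.

A scheduler has *margin* $\beta$ if all its rates are multiplied by $1+\beta$. The benchmark $J^*$ never has a margin.

## III. RELAXATION AND DECOUPLING FRAMEWORK

### A. Problem Formulation Based on Single-Frame Policies

An *episode* has $2D$ slots, and only frames arriving in its first $D$ slots are *eligible*. Let $V$ be the optimal expected reward from the eligible frames. Then
$$J^*\le V/D. \tag{1}$$
Indeed, fix any policy and any $D$ consecutive arrival slots. An episode policy can reproduce the service of those frames by privately simulating the earlier history and the later arrivals.

The *greedy policy* sends only whole eligible frames. In each slot it picks a user $k$ and a set of that user's waiting frames whose total size is as large as possible subject to the limit $c_k(t)$. This takes polynomial time in $K,D,S$. Let $W_g$ be its expected episode reward.

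For frames sent in fragments we use an LP. For type $\tau=(k,s)$, the variable $z_\tau(n,y)$ is the probability that $y\in\{0,\dots,s\}$ bits remain at step $n$. The variable $u_\tau(n,y,h)$ is the probability of that event together with service, given the current state $h$. We require $z_\tau(1,y)=\mathbb 1\{y=s\}$ and, for $1\le n\le D_k$,
$$0\le u_\tau(n,y,h)\le z_\tau(n,y),$$
$$z_\tau(n+1,y')=z_\tau(n,y')+\sum_{y,h}\pi(h)u_\tau(n,y,h)\big(\mathbb 1\{(y-h[k])^+=y'\}-\mathbb 1\{y=y'\}\big).$$
With $v_\tau=z_\tau(D_k+1,0)$, the LP is
$$\Phi=\max\sum_{\tau=(k,s)}a_\tau s\,v_\tau\quad\text{s.t.}\quad\sum_\tau a_\tau\sum_{n,y}u_\tau(n,y,h)\le4N\quad\forall h\in\mathcal H. \tag{2}$$

**Lemma 1.** $V\le D\Phi+(N+1)W_g$.

*Proof.* Fix an episode policy, and first consider the frames it sends whole. Those that greedy has delivered in an earlier slot have total size at most greedy's reward. Among the others, the frames sent to one user in slot $t$ form a set available to greedy in that slot. At most $N$ users are served per slot. Whole frames therefore contribute at most $(N+1)W_g$.

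Next give every frame a counter $y$, initially $s$. Replace it by $(y-h_t[k])^+$ whenever a fragment of the frame is sent. A frame delivered in fragments ends with $y=0$. Define $z$ and $u$ from these counters, conditioning on a type-$\tau$ arrival and averaging over the $D$ arrival slots. The flow constraints and $u\le z$ hold because $h_t$ is independent of the past and of the arrivals.

The left side of the constraint in (2), multiplied by $D$, equals
$$\sum_{t\le2D}\mathbb E[\text{number of fragments in slot }t\mid h_t=h]\le2D\cdot2N.$$
Thus $(z,u)$ is feasible, and fragmented frames contribute at most $D\Phi$. ∎

Fix an optimal solution and put $x_{\tau,n,y}(h)=u_\tau(n,y,h)/z_\tau(n,y)$, with $0/0=0$. The *reference run* of a frame starts at $y_1=s$ and has $d=D_k$ steps. At step $n$, let
$$x_n=x_{\tau,n,y_n},\qquad\mu_n=\sum_h\pi(h)x_n(h),\qquad A_n=\sum_{i\le n}\mu_i.$$
The outcome $O_n$ equals $h$ with probability $\pi(h)x_n(h)$, and equals $\emptyset$ otherwise. Then $y_{n+1}=(y_n-O_n[k])^+$, where $\emptyset[k]=0$.

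Under the law $P$ of this run, $P(y_{d+1}=0)=v_\tau$. By (2),
$$\sum_\tau a_\tau\mathbb E_P\sum_nx_n(h)\le4N\quad\forall h,\qquad\sum_\tau a_\tau\mathbb E_PA_d\le4N. \tag{3}$$

### B. Decoupling the Frames

If all runs were driven directly by $h_t$, they would be correlated, and (3) would not control their collisions. We instead couple independent runs to the real channel.

An admitted frame makes one *trial* per slot, from its arrival until it withdraws. A trial specifies a rule $x:\mathcal H\to[0,1]$ and returns an outcome in $\mathcal H\cup\{\emptyset\}$. All decisions of the frame depend only on its own outcomes and private coins. In particular, the frame ignores whether it was actually served.

A trial with a nonempty outcome is a *request*, and it is *lost* if the frame is not served in that slot. The *trajectory* of a pair (user, arrival slot) records the arrival, the admission decision, and all coins, rules and outcomes of the frame.

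**Slot procedure.** Before observing $h_t$, list the current rules as $x_1,x_2,\dots$, indexed here by frames. Put $\mu_j=\sum_h\pi(h)x_j(h)$ and
$$f_j(h)=x_j(h)\prod_{i<j}(1-\mu_i),\qquad w_j(h)=f_j(h)\prod_{i<j}(1-x_i(h)).$$
Note that $\sum_jw_j(h)\le\sum_jx_j(h)\prod_{i<j}(1-x_i(h))\le1$.

1. Select frame $j$ for service with probability $w_j(h_t)$. If $j$ is selected, the *first request* is $(j,h_t)$.
2. If no frame is selected, draw the first request $(j,h)$ with probability proportional to $\pi(h)(f_j(h)-w_j(h))$. The alternative of no request has weight $\prod_i(1-\mu_i)$.
3. Given a first request $(j,h)$, return $h$ to frame $j$ and $\emptyset$ to all earlier frames. Each later frame $i$ independently receives $h'$ with probability $\pi(h')x_i(h')$, and $\emptyset$ otherwise. If there is no request, all outcomes are empty.

**Lemma 2** *(Decoupling).*

1. The trajectories are independent. Given a frame's past, a trial with rule $x$ returns $h$ with probability $\pi(h)x(h)$.
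2. A frame served in slot $t$ has outcome $h_t$. A request of the first frame in the list is never lost.
3. Suppose $\mathbb E\sum_jx_j(h)\le\ell$ for every slot and every $h$. Given the entire trajectory of a frame, each of its requests is lost with probability at most $2\ell$.

*Proof.* Condition on the past and generate the slot in the opposite order. Draw independent outcomes $O_j$ with the laws in part 1, and an independent uniform variable $U\in[0,1]$. If $j$ is the first index with $O_j\ne\emptyset$ and
$$U\le\prod_{i<j}(1-x_i(O_j)),$$
serve $j$ and set $h_t=O_j$. If nobody is served, draw $h_t$ independently with probability proportional to $\pi(h)(1-\sum_jw_j(h))$.

Frame $j$ is served with $O_j=h$ with probability $\pi(h)w_j(h)$. Hence $h_t$ has law $\pi$, and the conditional law given $h_t$ is exactly the slot procedure. We may therefore use this description in every slot, which gives parts 1 and 2.

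The variables $U$ are independent of all trajectories. Given the trajectories, a request $O_j=h$ is lost with probability at most
$$\sum_{i\ne j}\big(\mathbb 1\{O_i\ne\emptyset\}+x_i(h)\big).$$
Averaging over the other trajectories gives at most $2\ell$. ∎

## IV. THE PROPOSED DR ALGORITHM

Without a margin, a frame needs a reserve of bits to replace lost requests. It collects this reserve in *spare* trials, and it makes time for them by *skipping* some steps. Skipping changes the law of the run only slightly. Where too few steps can be skipped, the frame is given priority instead.

If $\Phi=0$, no frames are admitted. Otherwise set
$$R=\lceil D^{1/3}\rceil,\qquad L=\Big\lceil\ln\frac{20KDS^2}{\Phi}\Big\rceil,\qquad\sigma=\frac1{8LR},$$
$$\varepsilon=\frac\sigma{12},\qquad n_0=\frac{2L}\varepsilon,\qquad q=\frac{\varepsilon}{2000NL}.$$
Since $\Phi\le KS$, we have $L\ge3$ and $\log_2D+2\le2L$.

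The steps of a run are classified as follows. Each property of step $n$ is determined by $O_1,\dots,O_{n-1}$.

- Step $n$ is *heavy* if $\mu_n>1/2$, and *late* if $A_n>R^2$. It is *skippable* if it is neither.
- If step $n$ lies in no earlier guard interval and more than half of the steps $1,\dots,n$ are heavy, it opens the *guard interval* $n,\dots,2n-1$.
- A step is *protected* if it is late or lies in a guard interval.
- Step $n$ is *regular* if it is unprotected and $n>n_0$.

A frame executes step $n$ in two stages.

1. If the step is regular, then with probability $\varepsilon$ the frame makes a spare trial with rule $x_n$. Its outcome $O_n'$ does not affect the counter $y$. If there is no spare trial, put $O'_n=\emptyset$.
2. If the step is skippable, then with probability $\sigma$ the frame sets $O_n=\emptyset$ without using a slot. In all other cases it makes a *main* trial with rule $x_n$ and outcome $O_n$. It then updates $y$ as in the reference run.

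Let $Q$ be the law of this modified run, continued for all $d$ steps. The likelihood ratio of $(O_1,\dots,O_n)$ under $Q$ with respect to $P$ is $Z_n=\prod_{i\le n}(1+\xi_i)$, where
$$\xi_i=-\sigma\,\frac{\mathbb 1\{O_i\ne\emptyset\}-\mu_i}{1-\mu_i} \tag{4}$$
at skippable steps, and $\xi_i=0$ at other steps. The frame withdraws when its steps are exhausted, when its window ends, or as soon as $Z_n>2$.

Trials of protected steps are called protected. A *stretch* is a maximal sequence of consecutive protected trials of one frame.

> **Algorithm 1: DR Algorithm**
>
> **Input:** $(a_\tau)$ and $\pi$. Solve (2).
>
> **for** each episode **do**
>
> With probability $1/2$, use the greedy policy throughout. Otherwise, in every slot:
>
> 1. Admit each eligible arrival independently with probability $q$.
> 2. Advance every admitted frame that has not withdrawn to its next trial.
> 3. List the protected trials first, in order of the starting slots of their stretches. List the other trials after them.
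> 4. Apply the slot procedure. Serve the selected frame's user alone, and send as much of that frame as fits.
>
> **end for**

With a margin $\beta\in(0,1]$ we use a simpler version. It takes $q=\beta/(32N)$ and executes the reference run with one trial per step and no protection. Random choices with rational probabilities are treated as elementary operations.

## V. PERFORMANCE ANALYSIS

### A. Key Lemmas

This subsection concerns the version without a margin, in an episode that does not use the greedy policy.

**Lemma 3** *(Load).* Lemma 2 applies with $\ell=16Nq$. The expected number of protected trials in any slot is at most $72NqR$. Each frame has at most $2L$ stretches.

*Proof.* Step $n$ is executed only if $Z_{n-1}\le2$. Thus every $g_n\ge0$ determined by $O_1,\dots,O_{n-1}$ satisfies
$$\mathbb E_Q[g_n\mathbb 1\{\text{step }n\text{ is executed}\}]\le2\,\mathbb E_Pg_n. \tag{5}$$
In a fixed slot, each possible age of a frame corresponds to at most one arrival slot. The expected sum of a nonnegative quantity over the trials in that slot is therefore at most $q\sum_\tau a_\tau$ times its expected sum over the trials of a type-$\tau$ frame. Each step has at most two trials, so (3) and (5) give $\ell=q\cdot2\cdot2\cdot4N$.

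Successive guard intervals open at indices that at least double. There are at most $1+\log_2D$ of them, and the late steps form one further interval. This gives at most $2L$ stretches.

If the last guard interval opens at $n$, the guard intervals have total length at most $2n$, while $A_d>n/4$. The number of late steps is at most $D\mathbb 1\{A_d>R^2\}\le RA_d$. Hence there are at most $9RA_d$ protected steps, each with at most one trial. Now (3) and (5) give the bound $q\cdot2\cdot9R\cdot4N$. ∎

For $b\ge1$ define
$$F(b)=\sum_{n\text{ regular}}\min\{O_n[k],b\},\qquad F'(b)=\sum_{n\text{ regular}}\min\{O'_n[k],b\}.$$
Call a run *good* if the following three conditions hold.

- (a) $y_{d+1}=0$, and $Z_n\le2$ for all $n$.
- (b) The run has at most $d$ trials.
- (c) For every power of two $b$ with $1\le b<2S$ and $F(b)\ge10Lb/\varepsilon$, we have $F'(b)\ge\varepsilon F(b)/8$.

A good run is executed in full within the frame's window.

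**Lemma 4** *(Creating a reserve).* $Q(\text{good})\ge v_\tau/2-5Se^{-L}$.

*Proof.* *Condition (a).* Under $P$, the variable $\xi_n$ in (4) has conditional mean zero and conditional variance at most $2\sigma^2\mu_n$. Also $|\xi_n|\le\sigma$. Take $\lambda=\pm2L$, so that $|\lambda|\ge6$ and $|\lambda|\sigma\le1/4$. Taylor's theorem gives $(1+\xi_n)^\lambda\le1+\lambda\xi_n+\lambda^2\xi_n^2$. Consequently
$$Z_n^\lambda\exp\Big(-2\lambda^2\sigma^2\sum_{i\le n,\ i\text{ skippable}}\mu_i\Big)$$
is a supermartingale. The sum is at most $R^2$, and $2\lambda^2\sigma^2R^2=1/8$. By Ville's maximal inequality,
$$P\big(\max_nZ_n^\lambda\ge4^L\big)\le e^{1/8}4^{-L}\le e^{-L}.$$
Thus $1/2\le Z_n\le2$ for all $n$, except with $P$-probability at most $2e^{-L}$. Changing measure shows that (a) has $Q$-probability at least $v_\tau/2-e^{-L}$.

For the other conditions we use a standard bound. Let $X_i\in[0,1]$ be adapted, with conditional means $m_i$. Each of the statements
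$$\sum_{i\le n}X_i\le2\sum_{i\le n}m_i+L\ \ \forall n,\qquad\sum_{i\le n}X_i\ge\frac12\sum_{i\le n}m_i-L\ \ \forall n \tag{6}$$
fails with probability at most $e^{-L}$. This follows from Ville's inequality, since $e^X\le1+2X$ and $e^{-X}\le1-X/2$ on $[0,1]$.

*Condition (b).* Apply (6) under $Q$ to the indicators of spare trials and of skips. If there is a spare trial, let $n$ be the last step that has one. This step is regular. Hence $n>n_0$, no step up to $n$ is late, and at least $n/2$ of these steps are skippable.

There are at most $2\varepsilon n+L$ spare trials, and at least $\sigma n/4-L=3\varepsilon n-L$ skips. Since $\varepsilon n\ge2L$, there are at least as many skips as spare trials. So (b) fails with probability at most $2e^{-L}$.

*Condition (c).* Let
$$B=\sum_{n\text{ regular}}\sum_h\pi(h)x_n(h)\min\{h[k],b\}.$$
After division by $b$, (6) gives $F(b)\le2B+Lb$ and $F'(b)\ge\varepsilon B/2-Lb$. Hence $F'(b)\ge\varepsilon F(b)/4-5Lb/4$, which implies (c) for this $b$. There are at most $S$ values of $b$, so (c) fails with probability at most $2Se^{-L}$.

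The three error terms sum to at most $5Se^{-L}$. ∎

**Lemma 5** *(Delivery).* Given any good run of an admitted frame, the frame is delivered with probability at least $1/2$.

*Proof.* Condition on the frame's trajectory. By Lemmas 2 and 3, each request is lost with probability at most $32Nq$. We bound three bad events.

*Protected requests.* The first bad event is that another frame makes a protected trial in the starting slot of one of our stretches. By independence and Lemma 3, its probability is at most $144NqLR$. If it does not occur, our frame heads the list throughout each stretch, so it loses no protected request.

*Early or large requests.* Put $M=20L/\varepsilon$. Call an unprotected main request *critical* if its step is at most $n_0$, or if its value $O_n[k]$ is among the $M$ largest at regular steps. Break ties by index. There are at most $22L/\varepsilon$ critical requests. The second bad event is that one of them is lost, and its probability is at most $704NqL/\varepsilon$.

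*Remaining requests.* If no noncritical regular main request has positive value, avoiding the first two events ensures delivery. Otherwise let $b^*\ge1$ be the $M$-th largest value at regular steps, and let $b$ be the power of two in $[b^*,2b^*)$. Then $F(b)\ge Mb^*\ge10Lb/\varepsilon$, so (c) applies.

Let $Y$ be the total value of the lost main and spare requests at regular steps, with each value truncated at $b$. The third bad event is $Y>F'(b)$. By Markov's inequality, its probability is at most
$$32Nq\,\frac{F(b)+F'(b)}{F'(b)}\le\frac{288Nq}{\varepsilon}.$$

Suppose that no bad event occurs. Then every lost main request has value at most $b$, so truncation does not reduce it. By part 2 of Lemma 2, the slots given to the frame carry at least
$$\sum_nO_n[k]+F'(b)-Y\ge s$$
bits. The three probabilities sum to at most $801NqL/\varepsilon<1/2$. ∎

### B. Approximation Guarantee of the DR Algorithm

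**Theorem 1** *(Global guarantee).* Suppose that Assumptions 1 and 2 hold, $J^*>0$, and $(a_\tau)$ and $\pi$ are given as lists of rational probabilities. The preprocessing and per-slot running times of Algorithm 1 are polynomial in $K,D,S$ and the input length. Its HLC-ET $J$ over each episode satisfies
$$J\ge\frac{J^*}{C\,N\,D^{1/3}\Lambda^2},\qquad\Lambda=\ln\frac{2KDS}{\min\{1,J^*\}},$$
where $C$ is an absolute constant. With a margin $\beta\in(0,1]$, it satisfies
$$J\ge\frac{\beta J^*}{256N}.$$

*Proof.* The LP has polynomial size, and at most $KD$ frames are active, which gives the running time. Let $W_r$ be the expected reward of an episode that does not use the greedy policy. Then $J=(W_g+W_r)/(4D)$.

Consider first the case without a margin. If $D\Phi\le V/2$, then Lemma 1 and (1) give $J\ge J^*/(8(N+1))$. Otherwise $\Phi>J^*/2$, so $L=O(\Lambda)$ and $1/q=O(ND^{1/3}\Lambda^2)$. Lemmas 4 and 5, together with $\sum_\tau a_\tau s\le KS$, give
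$$W_r\ge\frac{qD}2\Big(\frac\Phi2-5KS^2e^{-L}\Big)\ge\frac{qD\Phi}8. \tag{7}$$
The first bound follows.

With a margin, (3) allows $\ell=4Nq$ in Lemma 2. Condition on a run with $y_{d+1}=0$. The frame is delivered if at most a fraction $\beta/(1+\beta)$ of $\sum_nO_n[k]$ is lost. By Markov's inequality, this fails with probability at most $8Nq(1+\beta)/\beta\le1/2$. Therefore
$$W_r\ge\frac{qD\Phi}2=\frac{\beta D\Phi}{64N}. \tag{8}$$
Lemma 1 gives $W_g+W_r\ge\beta V/(64N)$, and (1) completes the proof. ∎

### C. Unknown Traffic and Channel Statistics

The set $\mathcal H$ may be exponentially large in $K$, so the BS may never observe the same state twice. We handle this by representing each decision as a mixture of priority lists, an idea from the theory of reduced-form auctions [17].

**Theorem 2** *(Learning).* Suppose that Assumptions 1 and 2 hold and $J^*\ge\eta$ for a given $\eta\in(0,1/2)$. The BS knows $K,N,S$ and the deadlines, but neither $(a_\tau)$ nor $\pi$. After observing polynomially many slots, it obtains with probability at least $1-\eta$ a scheduler satisfying the bounds of Theorem 1, with $\Lambda=\ln(2KDS/\eta)$ and larger absolute constants. The sample size and running times are polynomial in $K,D,S,1/\eta$, and in $1/\beta$ if a margin is used.

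*Proof.* The greedy policy needs no statistics. As in Theorem 1, we may therefore assume $\Phi>J^*/2\ge\eta/2$.

A *selection rule* maps $h$, possibly at random, to one user or to idling. Its *profile* is the vector
$$g(k,c)=\Pr\{k\text{ is selected},\ h[k]=c\},$$
which has $\omega=K(S+1)$ coordinates. A *list rule* orders some of the pairs $(k,c)$ and selects the user of the first pair with $h[k]=c$. Every coordinate of its profile is the probability of one of at most $\omega2^\omega$ events: a given pair occurs, and no pair from a given set does.

Let $\hat a$ and $\hat\pi$ be the empirical laws, and let $\zeta>0$ be an accuracy to be chosen. By Hoeffding's inequality and a union bound, a sample of size polynomial in $K,D,S,1/\zeta,\ln(1/\eta)$ ensures the following with probability at least $1-\eta$.

- (i) $\|\hat a-a\|_1\le\zeta$.
- (ii) For the optimal rules $x_{\tau,n,y}$ of the true LP, the transition laws of the counter under $\pi$ and $\hat\pi$ differ by at most $\zeta$ in total variation.
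- (iii) The profiles of every list rule under $\pi$ and $\hat\pi$ differ by at most $\zeta$ in $\ell_1$.

*The empirical LP has a large value.* Apply the true optimal rules under $(\hat a,\hat\pi)$. By (ii), the law of each counter changes by at most $D\zeta$ in total variation. The constraints in (2) then hold with right side $4N+2KD^2\zeta$, and the objective is at least $\Phi-2KDS\zeta$. Average this solution with the one that never requests service. For $\zeta\le\eta/(8KD^2S)$ the average is feasible, and it shows that the empirical optimum satisfies $\hat\Phi\ge\Phi/4$.

*The empirical algorithm transfers to the true channel.* Construct Algorithm 1 for $(\hat a,\hat\pi)$. In a given slot, its decision is a selection rule on the support of $\hat\pi$, with a computable profile $g$.

The set of all profiles under $\hat\pi$ is convex and has Euclidean diameter at most $\sqrt2$. A linear function on it is maximized by a list rule, namely the one listing the pairs with positive coefficients in decreasing order. After $i$ iterations, the Frank–Wolfe method [18] therefore gives a mixture of list rules whose profile has squared distance $O(1/i)$ from $g$. Taking $i=O(\omega/\zeta^2)$ makes the $\ell_1$ distance at most $\zeta$.

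Apply this mixture to the true $h_t$. The result is a pair $(k,c)$ or idling. By (iii), its law is within $2\zeta$ in total variation of the corresponding law in the empirical model. Sample a fictitious state and the algorithm's random choices conditionally on this result, and serve the frame so selected. If the result is impossible in the empirical model, idle until the episode ends.

Including the arrivals, the true and empirical episodes can be coupled to agree with probability at least $1-5D\zeta$. An episode earns at most $KDS$. Thus (7) and (8) hold with $\hat\Phi$ and its admission probability $\hat q$, up to an additive error $5KD^2S\zeta$. Since $\hat\Phi\ge\eta/8$, we have $1/\hat q=O(ND^{1/3}\Lambda^2)$ without a margin and $1/\hat q=32N/\beta$ with one. An inverse polynomial $\zeta$ makes the error at most half of either bound. ∎

## VI. LIMITS OF EFFICIENT SCHEDULING

An *efficient scheduler* is a randomized polynomial-time algorithm that is given the full instance and operates the system for a prescribed polynomial number of slots. Any training counts toward its running time. Its HLC-ET is measured over a prescribed final interval of $T\ge D$ slots. It has *ratio* $\rho$ if this HLC-ET is at least $J^*/\rho$.

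We use the theorem of Håstad [19] and Zuckerman [20] in the following form. For every $\delta>0$, it is NP-hard to distinguish $K$-vertex graphs with independence number $\alpha\ge K^{1-\delta}$ from those with $\alpha\le K^\delta$.

### A. Encoding a Graph in the Fading

Identify the users with the vertices of a graph. Each user is either ON, with $c_k=1$, or OFF, with $c_k=0$. Suppose that the channel has the following properties.

- (C1) Each user is ON with probability $p$.
- (C2) The ON members of any independent set can be served simultaneously at rate 1.
- (C3) For every edge $ij$, a slot is a *conflict* with probability at least $p^2/2$. In a conflict, both users are ON and their feasible rates sum to at most 1.

Put $m=pD$ and $\Gamma=p^2D$. Give every user the deadline $D$, the arrival probability $1/D$ and the frame size $s=\lfloor m-\Gamma/50\rfloor$.

**Lemma 6.** Let $D$ be even and polynomially bounded in $K$, let $p^3D\ge\ln^2K$, and let $K$ be sufficiently large.

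1. FCFS service with weighted sum-rate maximization, for a suitable constant weight vector, attains long-run HLC-ET at least $\alpha s/(6D)$.
2. Every policy with margin $\beta\le p/100$ has HLC-ET at most $10\alpha s/D$ over any $T\ge D$ consecutive slots.

*Proof.* For part 1, give weight 1 to a maximum independent set and weight 0 to the other users. By (C2), each member receives rate 1 in all its ON slots. With probability $(1-1/D)^{D-1}\ge1/e$, an arriving frame has no predecessor in the previous $D-1$ slots. Independently, a Chernoff bound shows that its window has at least $s$ ON slots with probability at least $1/2$. Since $2e<6$, part 1 follows.

For part 2, consider a block of arrival slots, numbered $1,\dots,D/2$. We claim that the following events hold together with probability at least $1-1/K$.

- Each user has at most $m+\Gamma/50$ ON slots in every window that starts in the block.
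- Each user has at most $1.6m$ ON slots in $[1,3D/2]$.
- Each edge has at least $\Gamma/8$ conflicts in $(D/2,D]$.

Indeed, Chernoff bounds give a total failure probability of at most
$$KDe^{-p^3D/7500}+Ke^{-m/450}+K^2e^{-\Gamma/32}\le1/K.$$

Suppose these events hold. Two frames of one user in the block cannot both be delivered, since $1.6(1+\beta)m<2s$. Two frames of adjacent users both have $(D/2,D]$ in their windows. Together they receive at most
$$(1+\beta)\Big(2m+\frac\Gamma{25}-\frac\Gamma8\Big)\le2m-0.065\,\Gamma<2s$$
bits, where we used $2\beta m\le\Gamma/50$ and $\Gamma>80$. Hence at most $\alpha$ frames of the block are delivered.

The block has $K/2$ arrivals in expectation, independently of the channel. Its expected number of deliveries is thus at most $\alpha+1/2\le2\alpha$. The frames delivered during $T\ge D$ consecutive slots come from at most $5T/D$ blocks. ∎

### B. Optimality of the Exponents

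**Theorem 3** *(Hardness).* Fix $\gamma\in(0,1)$ and a rational $\theta\in(0,1/3]$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient scheduler with margin at most $D^{-\theta}$ has ratio $(ND^\theta)^{1-\gamma}$ on all instances with sufficiently large $D$. This holds in each of the following settings:

1. $N$ is any fixed number of antennas, on a Gaussian downlink with linear precoding, for example RZF.
2. $N=\lfloor D^\nu\rfloor$ for any fixed rational $\nu>0$, with a conflict-graph physical layer.

In both settings, it is NP-hard to approximate the number $J^*$ within $(ND^{1/3})^{1-\gamma}$. All statements remain true if $J^*$ is replaced by the optimum over FCFS policies that control only priority weights.

*Proof.* *Setting 1.* The channel state is a uniformly random ordered pair $(i,j)$ of distinct users. If $ij$ is not an edge, only $i$ is ON. If $ij$ is an edge, both users are ON when $i<j$, and nobody is ON when $i>j$. ON users share one channel vector, normalized to single-user rate 1. OFF users have zero channels.

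Each user is ON in exactly $K-1$ states, so $p=1/K$. At most one member of an independent set is ON, which gives (C2).

The two users of an edge are both ON with probability $1/(K(K-1))\ge p^2$. Let $P_1$ and $P_2$ be the received powers of their streams, normalized by the noise. Then
$$\log\Big(1+\frac{P_1}{1+P_2}\Big)+\log\Big(1+\frac{P_2}{1+P_1}\Big)\le\log(1+P_1+P_2).$$
Under the total power constraint, their sum rate is therefore at most the single-user rate. This gives (C3). Put $\nu=0$ in this setting.

*Setting 2.* Divide the users into $g=\lceil K/\lfloor N/2\rfloor\rceil$ groups of size at most $\lfloor N/2\rfloor$. In each slot, draw two groups independently and uniformly, and turn their members ON. The feasible rate vectors are the indicators of independent sets of ON users.

Here $p=(2g-1)/g^2$, and users in different groups are both ON with probability $2/g^2\ge p^2/2$. So (C1)–(C3) hold. Moreover, $p\ge1/g\ge N/(4K)$ whenever $2\le N\le K$.

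*Parameters.* In both settings take
$$D=2\big\lceil(K\ln^2K)^{1/(\theta+\nu)}\big\rceil.$$
For large $K$, the condition $2\le N\le K$ holds in setting 2. In both settings,
$$ND^\theta=\Theta(K\ln^2K),\qquad pD^\theta\ge\tfrac18\ln^2K.$$
It follows that $D^{-\theta}\le p/100$ and $p^3D\ge(pD^\theta)^3\ge\ln^2K$. The instance has polynomial size, and Lemma 6 gives
$$\frac{\alpha s}{6D}\le J^*\le\frac{10\alpha s}D.$$
The same bounds hold for the optimum over FCFS weight policies.

Let $\rho=(ND^\theta)^{1-\gamma}$ and $\delta=\gamma/4$, so that $\rho\le K^{1-3\delta}$ for large $K$. If $\alpha\ge K^{1-\delta}$, a scheduler with ratio $\rho$ has HLC-ET at least $K^{2\delta}s/(6D)$. If $\alpha\le K^\delta$, its HLC-ET is at most $10K^\delta s/D$, even with the margin.

The realized reward per slot lies in $[0,2Ks]$. Polynomially many independent simulations therefore distinguish the two cases with bounded error, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$. A $\rho$-approximation of the number $J^*$ distinguishes them deterministically. ∎

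**Remark 1** *(Key difference from the related work).* Theorem 3 is consistent with the convergence result of [1]. It shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time training method can strengthen that result to a ratio of $D^{1/3-\gamma}$ on all instances. The obstacle is computational: on the hard instances, a constant weight vector already attains $J^*/60$.

**Remark 2** *(Independence over time is needed).* Let the states of setting 1 occur in a fixed cyclic order, with $D=2K(K-1)$ and $s=2(K-1)$. Every window then has exactly $s$ ON slots per user. The interval $[1,3D/2]$ has $1.5s$ of them, and $(D/2,D]$ has a conflict for every edge. The proof of Lemma 6 applies with $\beta=0$ and gives hardness $D^{1/2-\gamma}$. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the cube-root guarantee does not extend to general Markov fading.

## VII. CONCLUSIONS

For a fixed number of antennas and fading that is i.i.d. over time, the polynomial-time approximability of the HLC-ET is $D^{1/3}$, up to subpolynomial factors. The upper bound uses out-of-order service and an optimum that is at least inverse polynomial, and the lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A constant rate margin removes the dependence on the deadline, and the guarantees can be attained without knowing the statistics.

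These are worst-case asymptotic results, and the constants have not been optimized. We have not determined the best ratio when users fade independently, the best ratio under Markov fading, or whether an FCFS scheduler can attain the upper bound.
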